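# A Tail-Index Threshold and a Critical Dimension for the (1+1)-ES under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jebalia and Auger proved that the scale-invariant (1+1)-ES on the noisy sphere $\|x\|^2(1+\mathcal N)$ converges when the lower bound of the noise exceeds $-1$, and diverges when this bound is finite and below $-1$. We show that these are the two extreme cases of a general criterion. The outcome is decided by comparing a signed tail index $\alpha\in[-\infty,+\infty]$ of the noise with an explicit threshold. The criterion covers noise unbounded below, as well as the lower bound $-1$, where the algorithm can diverge although every fitness value is positive. We determine the almost sure speed exponent for every value of the index. We also find a critical dimension, $4\alpha+2$, above which no step-size rule converges. For noise uniform on $[-1,1]$, a convergent isotropic (1+1)-ES exists if and only if the dimension is at most five.

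## 1 Introduction

The error made in evaluating an objective function is often proportional to the value being measured. The basic model of this situation for Evolution Strategies (ES) is the noisy sphere

$$\mathcal F(x)=\|x\|^2(1+\mathcal N),\qquad x\in\mathbb R^d, \tag{1}$$

where $\mathcal N$ is drawn afresh at each evaluation. The (1+1)-ES stores the noisy fitness of its parent and replaces the parent only when an offspring obtains a smaller value. A lucky evaluation therefore has a lasting effect. Arnold and Beyer [1] analyzed this overvaluation in the limit of large dimension.

Finite dimensions were treated by Jebalia and Auger [4], for noise with a density, a finite mean and a finite lower bound $m_{\mathcal N}\ne-1$. They proved that the scale-invariant (1+1)-ES converges if $m_{\mathcal N}>-1$ and diverges if $m_{\mathcal N}<-1$. The closest later work is that of Jebalia, Auger and Hansen [5], who added log-linear rates to this dichotomy by Markov chain methods. They also showed that convergence fails for noise unbounded below; see the account in [3]. These results suggest that the algorithm converges exactly when negative fitness values are impossible.

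A simple example shows otherwise. Let $\mathcal N$ be uniform on $[-1,1]$, so that the noise is centered and bounded and all fitness values are almost surely positive. We shall see that for $d\ge6$ the scale-invariant algorithm diverges almost surely, and that no other step-size rule can make it converge. For $d=10$, the probability of ever dividing the initial distance to the optimum by ten is at most $10^{-4}$, whatever the rule.

Section 2 introduces the index that governs this behavior. Section 3 contains three results: a criterion that includes the theorem of [4] (Theorem 1), the corresponding speeds (Theorem 2), and an impossibility result for arbitrary step-size rules (Theorem 3). Section 4 discusses their scope and related ideas. Complete proofs are in the Appendix.

## 2 Motivations

**A signed index for the noise.** Put $W=1+\mathcal N$ and $G(t)=P(W\le t)$. Our only standing assumption is that $G$ is continuous. Let
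$$\ell=1+m_{\mathcal N}=\inf\{t:G(t)>0\}\in[-\infty,+\infty).$$
With the convention $\log_\lambda0=-\infty$, define

$$\underline\alpha=\inf_{\lambda>1}\liminf_{t\downarrow\ell}\log_\lambda\frac{G(\lambda t)}{G(t)},\qquad \overline\alpha=\sup_{\lambda>1}\limsup_{t\downarrow\ell}\log_\lambda\frac{G(\lambda t)}{G(t)}.$$

These are signed versions of the Karamata indices [2]. When both equal $\alpha$, we say that the noise *has index $\alpha$*. Both are nonnegative if $\ell\ge0$ and nonpositive if $\ell<0$.

| Noise | $\ell$ | Index |
|---|---|---|
| any law with $m_{\mathcal N}>-1$ | positive | $+\infty$ |
| $W$ log-normal | $0$ | $+\infty$ |
| $W$ gamma with shape $a$ | $0$ | $a$ |
| $\mathcal N$ uniform on $[-1,1]$ | $0$ | $1$ |
| $\mathcal N$ Student with $a$ degrees of freedom | $-\infty$ | $-a$ |
| $\mathcal N$ Gaussian | $-\infty$ | $-\infty$ |
| any law with $-\infty<m_{\mathcal N}<-1$ | finite, negative | $-\infty$ |

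The theorem of [4] concerns the first and last rows.

**How selection distorts the mutation.** Let $e_1$ be a unit vector, $N$ a standard Gaussian vector in $\mathbb R^d$, and $\sigma>0$. A scale-invariant mutation multiplies the squared distance to the optimum by a copy of $R=\|e_1+\sigma N\|^2$. Set
$$M(a)=E[R^{-a}],\qquad \Lambda(a)=\ln M(a).$$
The function $\Lambda$ is finite exactly on $(-\infty,d/2)$. It is strictly convex there and tends to $+\infty$ at both ends. We denote its unique minimizer by $\alpha_c=\alpha_c(d,\sigma)$.

The following informal argument, which is not used in the proofs, explains the role of $\alpha_c$. If the parent was evaluated with noise factor $w$, an offspring with $R=r$ is accepted with probability $G(w/r)$. For $w$ near $\ell$, this is roughly $G(w)r^{-\alpha}$. Selection thus reweights the law of $R$ by $r^{-\alpha}$, and $\ln R$ has mean $-\Lambda'(\alpha)$ under the reweighted law. This mean changes sign at $\alpha_c$.

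## 3 Convergence and divergence thresholds for the (1+1)-ES

**Mathematical model.** Fix $X_0\neq0$. Let $V_n$ be the noise factor stored with the parent $X_n$, with $V_0$ distributed as $W$. Let $N_n$ and $W_n$ be independent copies of $N$ and $W$. The offspring is $\tilde X_n=X_n+\sigma\|X_n\|N_n$. By isotropy, the ratios $R_n=\|\tilde X_n\|^2/\|X_n\|^2$ are independent copies of $R$. The update is

$$(X_{n+1},V_{n+1})=\begin{cases}(\tilde X_n,W_n)&\text{if }R_nW_n<V_n,\\ (X_n,V_n)&\text{otherwise.}\end{cases}\tag{2}$$

Let $I=(\ell,+\infty)$ if $\ell\ge0$, and $I=(\ell,0)$ if $\ell<0$. Since a negative fitness always beats a positive one, $V_n$ enters $I$ at an almost surely finite time $T_0$ and stays there. The acceptance probability
$$p(w)=P(RW<w)=E[G(w/R)]$$
is nondecreasing. It is positive whenever $w$ has the sign of the elements of $I$, because $R$ has a positive density on $(0,\infty)$.

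Hence the parent changes infinitely often after $T_0$, at times $T_1<T_2<\cdots$. Write
$$w_k=V_{T_k},\qquad Z_k=\|X_{T_k}\|^2,\qquad r_k=Z_k/Z_{k-1},\qquad \tau_k=T_{k+1}-T_k.$$
Given the past up to $T_k$, the variable $\tau_k$ is geometric with parameter $p(w_k)$, and $(r_{k+1},w_{k+1})$ has the law of $(R,W)$ conditioned on $RW<w_k$. We write $P_w$ and $E_w$ for this chain started at $w_0=w$. Then

$$E_w[\phi(r_1)]=\frac{E[\phi(R)G(w/R)]}{p(w)}.\tag{3}$$

Since $G(\min(t,x))\ge G(t)G(x)$, we also have

$$P_w(w_1\le t)\ge G(t)\qquad\text{for all }w\in I\text{ and all }t.\tag{4}$$

**The criterion.**

**Theorem 1.** *For every $d\ge1$ and $\sigma>0$, the algorithm (2) satisfies:*

1. *If $\underline\alpha>\alpha_c$, then $X_n\to0$ almost surely.*
2. *If $\overline\alpha<\alpha_c$, then $\|X_n\|\to\infty$ almost surely.*

*Moreover, $\alpha_c\to(d-2)/4$ as $\sigma\to0$. For $d\ge2$ and every $\sigma$, we have $(d-2)/4<\alpha_c<d/2$.*

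*Proof.* Statements 1 and 2 follow from Propositions 1 and 2 below. The location of $\alpha_c$ is Proposition 3. □

In particular, for $d\ge2$ the algorithm diverges almost surely whenever negative fitness values are possible, with no condition on the tail or the moments of the noise.

**Proposition 1 (Drift near the lower bound).** *Under either hypothesis of Theorem 1, there are $\theta$ with $0<|\theta|\le1/4$, $\rho\in(0,1)$ and $w_*\in I$ such that*
$$E_w[r_1^\theta]\le\rho\qquad\text{for all }w\in(\ell,w_*].$$
*Here $\theta>0$ under hypothesis 1, and $\theta<0$ under hypothesis 2.*

*Idea of the proof (details in the Appendix).* The indices compare $G(w/r)$ with a power $r^{-a}$, where $a$ is on the appropriate side of $\alpha_c$. Moving $a$ towards $\alpha_c$ by $|\theta|$ decreases $M$.

**Proposition 2 (Progress per acceptance).** *In the setting of Proposition 1, $\limsup_k\frac\theta k\ln Z_k<0$ almost surely.*

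*Idea of the proof (details in the Appendix).* If the drift moves $|\mathcal F|$ in the same direction as elitism does, a combination of the true and stored fitness contracts in expectation. Otherwise the drift pushes $w_k$ towards $\ell$, so the chain eventually stays where Proposition 1 applies.

**Proposition 3 (Location of the threshold).** *We have $\alpha_c\to(d-2)/4$ as $\sigma\to0$, and $\alpha_c>(d-2)/4$ if $d\ge2$.*

*Idea of the proof (details in the Appendix).* The limit comes from a Taylor expansion. The inequality comes from a comparison of spherical means that holds for each mutation length separately.

**Speeds.** When the noise has a finite index $\alpha<d/2$, we put $v=1-\alpha\Lambda'(\alpha)$.

**Theorem 2.** *Suppose that the noise has index $\alpha\in[-\infty,+\infty]$. The following statements hold almost surely.*

1. *If $-\infty<\alpha<d/2$ and $v>0$, then*
$$\frac{\ln\|X_n\|}{\ln n}\longrightarrow-\frac{\Lambda'(\alpha)}{2v}.$$
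2. *If $-\infty<\alpha<d/2$ and $v\le0$, then $\big|\ln\|X_n\|\big|=n^{\kappa+o(1)}$, where $\kappa$ is the largest solution in $[0,1)$ of*
$$M((1-\kappa)\alpha)=(1-\kappa)M(\alpha).$$
*This solution is positive exactly when $v<0$.*
3. *If $\alpha\ge d/2$ or $\alpha=-\infty$, then $\big|\ln\|X_n\|\big|=n^{1+o(1)}$.*
4. *If $\alpha=\alpha_c>0$ and $G(t)=ct^\alpha(1+O(t^\epsilon))$ as $t\downarrow0$, for some $c,\epsilon>0$, then the algorithm oscillates. For either sign,*
$$\limsup_n\frac{\pm\ln\|X_n\|}{\sqrt{\ln n\,\ln\ln\ln n}}=\sqrt{\Lambda''(\alpha_c)/2}.$$

*Idea of the proof (details in the Appendix).* At high levels, $Y_k=-\ln G(w_k)$ behaves like a random walk with mean step $v$, and $\tau_k$ is of order $e^{Y_k}$. If $v>0$, the waiting times grow geometrically. If $v\le0$, the elapsed time is dominated by rare high excursions of $Y_k$.

**Arbitrary step-size rules.** An *isotropic (1+1)-ES* is any process that follows (2) with offspring
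$$\tilde X_n=X_n+q_n\|X_n\|U_n.$$
Here $X_n$, $V_n$ and $q_n>0$ are adapted to a filtration $(\mathcal G_n)$, and $U_n$ is uniform on the unit sphere. The variables $U_n$ and $W_n$ are $\mathcal G_{n+1}$-measurable, and are independent of each other and of $\mathcal G_n$.

Gaussian mutation with step-size $\sigma_n$ corresponds to $q_n=\sigma_n\|N_n\|/\|X_n\|$. The class therefore includes the one-fifth success rule and self-adaptation. It also includes heavy-tailed isotropic mutations and rules that know $\|X_n\|$ and $V_n$.

**Theorem 3.** *Let $d\ge3$, $m_{\mathcal N}=-1$ and $\beta=(d-2)/4$. Every isotropic (1+1)-ES satisfies:*

1. *If $G(t)/t^\beta$ is nonincreasing on some interval $(0,t_0]$, then $P(X_n\to0)=0$.*
2. *If $G(t)/t^a$ is nonincreasing on $(0,\infty)$ for some $a\in(0,\beta)$, then for all $\epsilon\in(0,1)$,*
$$P\Big(\inf_n\|X_n\|\le\epsilon\|X_0\|\Big)\le\epsilon^{\,d-2-4a}.$$

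*Idea of the proof (details in the Appendix).* The comparison of spherical means holds for every $q_n$. It therefore yields martingale inequalities that do not depend on the step-size rule.

**Corollary 1 (Critical dimension).** *Suppose that $W>0$ has a density asymptotic to $ct^{\alpha-1}$ as $t\downarrow0$, with $c,\alpha>0$.*

- *If $d<4\alpha+2$, the scale-invariant (1+1)-ES converges to the optimum almost surely for all small $\sigma$.*
- *If $d>4\alpha+2$, every isotropic (1+1)-ES converges to the optimum with probability zero.*

*For $\mathcal N$ uniform on $[-1,1]$, the first conclusion holds for $d\le5$ and the second for $d\ge6$.*

*Proof.* The noise has index $\alpha$, so Theorem 1 gives the first claim. If $\alpha<\beta$, then $tG'(t)/G(t)\to\alpha$ shows that $G(t)/t^\beta$ decreases near zero, and Theorem 3 applies. For uniform noise, $G(t)/t$ is constant near zero, which also covers $d=6$. □

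## 4 Discussion and conclusion

The sign of the fitness values does not by itself determine whether the (1+1)-ES converges. Take $d\ge2$ and positive noise, and let the index increase from $0$ to $d/2$. The algorithm first diverges polynomially, then converges polynomially, and then converges at a stretched exponential speed. The transitions occur at $\Lambda'(\alpha)=0$ and at $\alpha\Lambda'(\alpha)=1$. Conversely, negative fitness values do not always cause divergence. For $d=1$, small $\sigma$ and $G(t)\sim|t|^{-1/5}$ as $t\to-\infty$, Theorem 1 gives convergence.

Several ingredients have precedents. Following the overvaluation of the parent is the approach of [1, 4, 5], and Lemma 1 below is a form of Potter's bound [2]. If $R$ is replaced by a constant, the chain $(w_k)$ becomes, after taking logarithms, the $\delta$-exceedance record process. Its phase transition for exponential tails [8, 9] is the counterpart of our transition at $v=0$. The direction of motion is fixed in that model, so $\alpha_c$ has no counterpart there. The exponent $\kappa$ is a Cramér–Lundberg root, and it slows the process in the same way as for random walks in random environment [6]. That noisy selection acts as an exponential reweighting is also familiar; see [7] for a recent account, mainly for search with reevaluation. To our knowledge, the threshold $\alpha_c$, the speeds at finite index and the critical dimension are new.

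Some questions remain. When $\underline\alpha\le\alpha_c\le\overline\alpha$, we decide the outcome only under the assumption of Theorem 2(4). Statements 2 and 3 of Theorem 2 identify exponents only, so they do not replace the log-linear limits of [5] where those apply. Finally, our convergence statements use the idealized scale-invariant step-size, as in [4, 5], whereas Theorem 3 holds for all rules.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the following standard facts.

- *Lévy's zero–one law.* If $A$ is measurable with respect to the limit of a filtration $(\mathcal G_k)$, then $A$ occurs almost surely on $\{\limsup_kP(A\mid\mathcal G_k)>0\}$.
- *Conditional Borel–Cantelli lemma.* Almost surely, events $A_k\in\mathcal G_{k+1}$ occur infinitely often if and only if $\sum_kP(A_k\mid\mathcal G_k)=\infty$.
- *Maximal inequality.* A nonnegative supermartingale started at $x$ has supremum at least $y$ with probability at most $x/y$.
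- *Martingale law of large numbers.* Averages of martingale differences with bounded second moments tend to zero almost surely.

In the proofs of Proposition 2 and Theorem 2, we condition on the past up to $T_0$.

**Proof of Proposition 1.** Suppose first that $\ell$ is finite and nonzero. Hypothesis 1 holds if $\ell>0$, and hypothesis 2 if $\ell<0$. Take $\theta=\operatorname{sign}(\ell)/4$. Then $G(\ell/r)>0$ exactly when $r^\theta<1$. By (3) and dominated convergence,
$$\lim_{w\downarrow\ell}E_w[r_1^\theta]=\frac{E[R^\theta G(\ell/R)]}{E[G(\ell/R)]}<1.$$

Now let $\ell\in\{0,-\infty\}$. Choose $a\in(\alpha_c,\min(\underline\alpha,d/2))$ under hypothesis 1, and $a\in(\overline\alpha,\alpha_c)$ under hypothesis 2. Let $\theta$ have the sign of $a-\alpha_c$, with $|\theta|=\min(1/4,|a-\alpha_c|)$. By strict convexity, there is $\rho\in(0,1)$ with $M(a-\theta)<\rho M(a)$. Put
$$b=\rho^{1/\theta},\qquad h_w(r)=\frac{G(w/r)}{G(w/b)}.$$

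Under hypothesis 1, the definition of $\underline\alpha$ gives, as $w\downarrow\ell$,
$$\liminf h_w(r)\ge(b/r)^a\quad(r<b),\qquad \limsup h_w(r)\le(b/r)^a\quad(r>b).$$
Under hypothesis 2, the two ranges of $r$ are exchanged. In both cases, for every $r>0$,
$$\limsup_{w\downarrow\ell}\,(r^\theta-\rho)h_w(r)\le(r^\theta-\rho)(b/r)^a.$$

On the set $\{r^\theta>\rho\}$, we have $h_w\le1$ by monotonicity if $\ell=0$ and $\theta>0$, or if $\ell=-\infty$ and $\theta<0$. In the other two cases, Lemma 1 gives $h_w(r)\le1+Cr^{-a}$. Thus $(R^\theta-\rho)h_w(R)$ is bounded above by the integrable variable $R^\theta(1+CR^{-a})$. Fatou's lemma yields
$$\limsup_{w\downarrow\ell}E[(R^\theta-\rho)h_w(R)]\le b^a\big(M(a-\theta)-\rho M(a)\big)<0,$$
and the claim follows from (3). □

**Lemma 1.** *Suppose that $\ell=0$ and $a>\overline\alpha$, or that $\ell=-\infty$ and $a<\underline\alpha$. Then $G(w/r)\le(1+Cr^{-a})G(w)$ for all $w\in I$ and $r>0$.*

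*Proof.* Let $\lambda=2$ in the first case and $\lambda=1/2$ in the second. Then $\lambda^a>1$, and $\lambda t>t$ on $I$. There is $t_0\in I$ such that $G(\lambda t)\le\lambda^aG(t)$ for $t\in(\ell,t_0]$. Iterate this until the argument exceeds $t_0$; beyond that point, $G$ can grow by a factor of at most $1/G(t_0)$. We obtain
$$G(\lambda^jw)\le\lambda^{ja}G(w)/G(t_0)\qquad(j\ge0).$$
If $w/r>w$, apply this with the least $j$ such that $\lambda^jw\ge w/r$. If $w/r\le w$, use monotonicity. □

**Proof of Proposition 2.** Put $A_k=(Z_k/Z_0)^\theta$ and $B_k=A_k|w_k|^\theta$. Write $E_k$ for expectation given the past up to $T_k$. Recall that the stored fitness $Z_kw_k$ decreases and keeps its sign.

*Case 1: $|w|^\theta$ is increasing on $I$.* Then $B_k$ decreases. Let $\gamma=|w_*|^{-\theta}$ and $w'=2^{-1/\theta}w_*<w_*$.

If $w_k\le w_*$, then $\gamma B_k\le A_k$ and $E_kA_{k+1}\le\rho A_k$.

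If $w_k>w_*$, then $A_k\le\gamma B_k$, so (3) gives $E_kA_{k+1}\le C_1B_k$ with $C_1=\gamma E[R^\theta]/p(w_*)$. Moreover, the event $r_{k+1}w_{k+1}<w'$ has conditional probability at least $p(w')$ and implies $B_{k+1}\le B_k/2$. Hence $E_kB_{k+1}\le(1-\delta)B_k$ with $\delta=p(w')/2>0$.

Let $\Gamma=2C_1/\delta$ and $H_k=A_k+\Gamma B_k$. The two estimates give
$$E_kH_{k+1}\le\max\Big(1-\frac{1-\rho}{1+\Gamma/\gamma},\ 1-\frac\delta2\Big)H_k.$$
So $E_w[A_k]$ decays geometrically. Markov's inequality and the Borel–Cantelli lemma conclude this case.

*Case 2: $|w|^\theta$ is decreasing on $I$.* Then $B_k$ increases. Also $\ell\in\{0,-\infty\}$, because $\theta$ has the sign of $\ell$ when $\ell$ is finite and nonzero. Thus $w'=2^{1/\theta}w_*$ belongs to $I$.

Start from $w_0\le w'$. Whenever $A_k\le2$, we have $|w_k|^\theta\ge B_0/2\ge|w_*|^\theta$, that is, $w_k\le w_*$. Therefore $\rho^{-k}A_k$, stopped when it first exceeds $2$, is a nonnegative supermartingale started at $1$. With probability at least $1/2$, it is never stopped.

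By (4), the event $\{\limsup_k\frac\theta k\ln Z_k\le\ln\rho\}$ thus has probability at least $G(w')/2$ from every starting state. This event does not depend on any initial segment of the chain. The Markov property and Lévy's law show that it has probability one. □

**Proof of Proposition 3.** For $a<d/2$, we have $M'(a)=-E[u(e_1+\sigma N)]$ with $u(x)=\|x\|^{-2a}\ln\|x\|^2$. This function is locally integrable, grows at most polynomially, and is smooth away from $0$. At $e_1$ it vanishes and has Laplacian $2(d-2-4a)$. The region $\|\sigma N\|>1/2$ contributes an exponentially small amount as $\sigma\to0$, so Taylor's formula gives
$$M'(a)=\sigma^2(4a+2-d)+o(\sigma^2).$$
Taking $a$ on either side of $(d-2)/4$ proves the limit.

For the inequality, it suffices to show $M'((d-2)/4)<0$. Condition on $q=\sigma\|N\|$. For $d=2$, the circular mean of the logarithm gives $M'(0)=-2E[\ln\max(1,q)]<0$. For $d\ge3$, use the last inequality of Lemma 2. □

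**Lemma 2.** *Let $d\ge3$, $\beta=(d-2)/4$ and $q>0$. Let $U$ be uniform on the unit sphere, and put $R_q=\|e_1+qU\|^2$ and $\mu_q(a)=E[R_q^{-a}]$. Then*
$$\mu_q(2\beta)\le1,\qquad \mu_q(2\beta-a)\le\mu_q(a)\quad(0<a<\beta),\qquad \mu_q'(\beta)<0.$$

*Proof.* Newton's theorem on the potential of a uniform sphere states that $\mu_q(2\beta)=\max(1,q)^{2-d}$. This gives the first inequality. Since $R_q=q^2R_{1/q}$, we have $\mu_q(a)=q^{-2a}\mu_{1/q}(a)$. The other two inequalities for $q>1$ therefore follow from those for $1/q$, and we assume $q\le1$.

The variable $\langle U,e_1\rangle$ has density proportional to $(1-x^2)^{(d-3)/2}$. Let $f(u)$ be $e^{-\beta u}$ times the density of $\ln R_q$. A change of variables gives
$$f(u)=c\,e^{du/4}Q(u)^{(d-3)/2}\mathbf 1_{\{Q(u)>0\}},\qquad Q(u)=2(1+q^2)-e^u-be^{-u},$$
where $b=(1-q^2)^2\in[0,1)$. The set $\{Q>0\}$ is the interval $(2\ln(1-q),2\ln(1+q))$.

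Put $D(u)=f(u)-f(-u)$ for $u>0$. For $0\le\theta\le\beta$,

$$\mu_q(\beta-\theta)-\mu_q(\beta+\theta)=2\int_0^\infty\sinh(\theta u)D(u)\,du,\qquad -\mu_q'(\beta)=\int_0^\infty uD(u)\,du.\tag{5}$$

By Newton's theorem, the first integral vanishes at $\theta=\beta$.

We claim that, for some $u_0$, we have $D\ge0$ on $(0,u_0)$ and $D\le0$ on $(u_0,\infty)$. For $d=3$ this is immediate, with $u_0=2\ln(1+q)$. For $d>3$, set $\lambda=d/(2(d-3))$. Then $f(u)$ is a nondecreasing function of $e^{\lambda u}Q(u)$, and
$$\frac{e^{\lambda u}Q(u)-e^{-\lambda u}Q(-u)}{2\sinh(\lambda u)}=2(1+q^2)-(1+b)\cosh u-(1-b)\frac{\sinh u}{u}\cdot u\coth(\lambda u).$$
The right side decreases in $u>0$, which proves the claim. Since $D<0$ on the nonempty interval $(2\ln(1+q),-2\ln(1-q))$ and $\int_0^\infty\sinh(\beta u)D(u)\,du=0$, we have $0<u_0<\infty$.

Consequently, for every bounded and strictly decreasing function $\chi$,
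$$\int_0^\infty\chi(u)\sinh(\beta u)D(u)\,du=\int_0^\infty\big(\chi(u)-\chi(u_0)\big)\sinh(\beta u)D(u)\,du>0.$$
Take $\chi(u)=\sinh((\beta-a)u)/\sinh(\beta u)$, then $\chi(u)=u/\sinh(\beta u)$, and apply (5). □

**Proof of Theorem 2.** We use $Y_k=-\ln G(w_k)$ and the notation of Lemma 3 below. Note that $Y_0\to\infty$ is equivalent to $w_0\downarrow\ell$. By (4) and the continuity of $G$,

$$P_w(Y_1\ge y)\ge e^{-y}\qquad(w\in I,\ y\ge0).\tag{6}$$

Define $K_n$ by $T_{K_n}\le n<T_{K_n+1}$, so that $2\ln\|X_n\|=\ln Z_{K_n}$. A geometric variable $\tau$ with parameter $p$ satisfies

$$E[\tau]=1/p,\qquad P(\tau\le x)\le xp.\tag{7}$$

*Statement 1.* Since $\psi'(0)=v>0$, there is a small $s>0$ with $\psi(-s)<1$. For every sufficiently large $y$, the process $e^{-sY_k}$, stopped when $Y_k<y$, is then a supermartingale. From $Y_0\ge y+1$, it is never stopped with probability at least $1-e^{-s}$. By (6) and Lévy's law, almost surely $Y_k\ge y$ for all large $k$. Hence $Y_k\to\infty$.

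Lemma 3 and the martingale law of large numbers now give
$$Y_k/k\to v,\qquad (\ln Z_k)/k\to-\Lambda'(\alpha).$$
By (7) and Borel–Cantelli, $k^{-2}\le\tau_kp(w_k)\le k^2$ for all large $k$. As $p(w_k)$ is within constant factors of $e^{-Y_k}$, we get $\ln\tau_k\sim vk$, and therefore $\ln T_k\sim vk$. Thus $K_n\sim(\ln n)/v$, which proves statement 1.

*Statements 2 and 3, lower bound.* In statement 2, $\psi$ is strictly convex, $\psi(0)=1$, $\psi'(0)=v\le0$, and $\psi(s)\to\infty$ as $s\uparrow1$. So $\kappa$, the largest root of $\psi=1$ in $[0,1)$, exists and is positive exactly when $v<0$. Moreover $\psi<1$ on $(0,\kappa)$. In statement 3, put $\kappa=1$.

In both cases $\alpha\ne\alpha_c$, so Proposition 2 gives $\liminf_k|\ln Z_k|/k>0$. It is therefore enough to prove $\liminf_n\ln K_n/\ln n\ge\kappa$, which is trivial if $\kappa=0$.

Let $0<s<\kappa$. By Lemma 3, $\psi_w(s)$ is bounded on $I$, and its limit as $w\downarrow\ell$ is less than one. Hence, for some $\rho<1$,
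$$E_w[e^{sY_1}]\le\rho e^{sY_0}+C\qquad(w\in I),$$
and so $\sup_kE_w[e^{sY_k}]<\infty$. Since $p\ge cG$, Jensen's inequality gives $\sup_kE_w[\tau_k^s]<\infty$. By subadditivity of $x^s$, we obtain $E_w[(T_k-T_0)^s]\le Ck$, with $C$ depending on $w$. Markov's inequality and Borel–Cantelli along $k=2^i$, together with the monotonicity of $T_k$, give $\limsup_k\ln T_k/\ln k\le1/s$. Letting $s\uparrow\kappa$ proves the lower bound.

*Statement 3, upper bound.* We have $\big|\ln(\|X_n\|^2/\|X_0\|^2)\big|\le\sum_{j<n}|\ln R_j|=O(n)$ almost surely.

*Statement 2, upper bound.* Lemma 3 and the martingale law of large numbers give $|\ln Z_k|=O(k)$. It remains to prove $\limsup_n\ln K_n/\ln n\le\kappa$.

Fix $\epsilon>0$, and let $S_m$ be a sum of $m$ independent copies of $\Delta$. There exist $m\ge1$ and $h>0$ such that

$$P(S_m>h)>e^{-(\kappa+\epsilon)h}.\tag{8}$$

Indeed, if $\kappa=0$ then $E[\Delta]=0$, and the central limit theorem gives (8) with $h=\sqrt m$ and $m$ large. If $\kappa>0$, weighting the law of $\Delta$ by $e^{\kappa\Delta}$ gives a probability law with mean $b=\psi'(\kappa)>0$. The law of large numbers under this law shows that, for $\eta>0$ and large $m$,
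$$P(|S_m-mb|<\eta m)\ge\tfrac12e^{-\kappa(b+\eta)m}.$$
Choose $\eta$ with $\kappa(b+\eta)<(\kappa+\epsilon)(b-\eta)$. Then (8) holds with $h=(b-\eta)m$ and $m$ large.

By Lemma 3, the Markov property and induction on $m$, the variable $Y_m-Y_0$ converges in law to $S_m$ as $Y_0\to\infty$. Thus there is $y_0\ge0$ such that
$$P_w(Y_m>Y_0+h)\ge e^{-(\kappa+\epsilon)h}\qquad\text{whenever }Y_0\ge y_0.$$
Apply (6) once and this inequality $j$ times, and then use (7) and $p\le CG$. For all $w\in I$ and $j\ge1$, we obtain
$$P_w\big(\tau_{1+jm}\ge ce^{jh}\big)\ge ce^{-(\kappa+\epsilon)jh}.$$

Take $j=\lfloor\ln k/((\kappa+2\epsilon)h)\rfloor$, and split the first $k$ acceptances into blocks of length $jm+2$. By the Markov property,
$$P_w\big(T_k-T_0<ce^{jh}\big)\le\exp\Big(-c\Big\lfloor\frac k{jm+2}\Big\rfloor k^{-(\kappa+\epsilon)/(\kappa+2\epsilon)}\Big).$$
This is summable in $k$. Therefore $\liminf_k\ln T_k/\ln k\ge1/(\kappa+2\epsilon)$, and we let $\epsilon\downarrow0$.

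*Statement 4.* Here $\ell=0$ and $v=1$. By the proof of statement 1, $K_n\sim\ln n$ and $w_k$ tends to zero geometrically.

As $w\downarrow0$, we have $g_w(r)=r^{-\alpha}(1+O(w^{\epsilon/2}))$ uniformly in $r\ge\sqrt w$, and $g_w(r)\le Cr^{-\alpha}$ for all $r$. For $a\in(\alpha,d/2)$,
$$E[R^{-\alpha};R<\sqrt w]\le w^{(a-\alpha)/2}M(a).$$
By (3), the total variation distance between the law of $r_1$ under $P_w$ and the law of $\tilde R$ is thus $O(w^{\epsilon'})$ for some $\epsilon'>0$. These distances are almost surely summable along $(w_k)$.

On an enlarged probability space, couple each $r_{k+1}$ maximally, given the past, with a variable $\tilde R_{k+1}$ whose conditional law is that of $\tilde R$. The $\tilde R_k$ are then independent and identically distributed. By conditional Borel–Cantelli, $r_k=\tilde R_k$ for all large $k$. The variable $\ln\tilde R$ has mean $0$ and variance $\Lambda''(\alpha_c)$, so the Hartman–Wintner law of the iterated logarithm gives
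$$\limsup_k\frac{\pm\ln Z_k}{\sqrt{k\ln\ln k}}=\sqrt{2\Lambda''(\alpha_c)}.$$
Since $K_n$ takes every nonnegative integer value, the statement follows. □

**Lemma 3.** *Suppose that the noise has index $\alpha$. Put $g_w(r)=G(w/r)/G(w)$ and $\psi_w(s)=E_w[e^{s(Y_1-Y_0)}]$.*

1. *We have $p\ge cG$ on $I$. For each $s\in(0,1)$, $\psi_w(s)$ is bounded in $w\in I$.*
2. *If $\alpha\ge d/2$ or $\alpha=-\infty$, then $\psi_w(s)\to0$ as $w\downarrow\ell$, for each $s\in(0,1)$.*
3. *Let $-\infty<\alpha<d/2$. Let $\tilde R$ have the law of $R$ weighted by $r^{-\alpha}/M(\alpha)$. Put $\Delta=\mathcal E+\alpha\ln\tilde R$, where $\mathcal E$ is an independent exponential variable with mean one. Then $p\le CG$ on $I$, and there is $s_0>0$ such that*
$$\lim_{w\downarrow\ell}\psi_w(s)=\psi(s):=E[e^{s\Delta}]=\frac{M((1-s)\alpha)}{(1-s)M(\alpha)}\qquad(-s_0\le s<1).$$
*Under $P_w$, the second moments of $Y_1-Y_0$ and $\ln r_1$ are bounded uniformly in $w\in I$. As $w\downarrow\ell$, these variables converge in law to $\Delta$ and $\ln\tilde R$ respectively, and their means converge to $v$ and $-\Lambda'(\alpha)$.*

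*Proof.* Since $G(W)$ is uniform on $(0,1)$, we have $E[G(W)^{-s};W<x]=G(x)^{1-s}/(1-s)$ for $s<1$. Hence

$$\psi_w(s)=\frac{E[g_w(R)^{1-s}]}{(1-s)E[g_w(R)]}.\tag{9}$$

For $0<s<1$, Jensen's inequality bounds this by $(1-s)^{-1}(E[g_w(R)])^{-s}$. By monotonicity of $G$,
$$E[g_w(R)]=p(w)/G(w)\ge\min\big(P(R<1),P(R>1)\big).$$
This proves part 1.

If $\alpha\ge d/2$, then $\liminf_{w\downarrow\ell}g_w(r)\ge r^{-d/2}$ for $r<1$. If $\alpha=-\infty$, then $g_w(r)\to\infty$ for $r>1$. In both cases Fatou's lemma gives $E[g_w(R)]\to\infty$, which proves part 2.

In part 3, we have $\ell\in\{0,-\infty\}$ and $g_w(r)\to r^{-\alpha}$ for every $r$. Lemma 1 gives $g_w(r)\le1+Cr^{-a}$ for some $a<d/2$, whence $p\le CG$. Choose $s_0\in(0,1/2)$ such that $(1+s_0)a<d/2$ and $a+s_0<d/2$. Dominated convergence in (9) and (3) gives the stated limit of $\psi_w$, and
$$E_w[r_1^s]\to M(\alpha-s)/M(\alpha)\qquad(|s|\le s_0).$$
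The same domination bounds both moment generating functions uniformly over $w\in I$ and $|s|\le s_0$. The assertions on laws and moments follow. □

**Proof of Theorem 3.** Given $\mathcal G_n$, the ratio $R_n$ has the law of the variable $R_q$ of Lemma 2, with $q=q_n$. In particular, $X_n\ne0$ almost surely.

*Statement 2.* Put $\theta=2(\beta-a)$. Considering $r<1$ and $r>1$ separately, the monotonicity assumption gives
$$(r^{-\theta}-1)G(w/r)\le G(w)(r^{-\theta}-1)r^{-a}.$$
Therefore, by Lemma 2,
$$E[R_q^{-\theta}-1;R_qW<w]\le G(w)\big(\mu_q(2\beta-a)-\mu_q(a)\big)\le0.$$
So $\|X_n\|^{-2\theta}$ is a nonnegative supermartingale. Since $2\theta=d-2-4a$, the maximal inequality proves the claim.

*Statement 1.* Take $s$ and $w_*$ from Lemma 4 below. Put $w'=2^{-1/s}w_*$, and let $A$ be the event that $V_n\le w_*$ for all large $n$.

On $\{X_n\to0\}$ there are infinitely many acceptances. As in (4), the conditional probability of an acceptance with $W_n\le w'$ is at least $G(w')$ times that of an acceptance. By conditional Borel–Cantelli, $V_n\le w'$ infinitely often, almost surely on $\{X_n\to0\}$.

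By Lemma 4, the process $(V_j^s)_{j\ge n}$, stopped when $V_j>w_*$, is a supermartingale. Hence $P(A\mid\mathcal G_n)\ge1/2$ whenever $V_n\le w'$. By Lévy's law, $A$ occurs almost surely on $\{X_n\to0\}$.

Now consider
$$\Sigma_n=\sum_{j<n}\ln\min(R_j,9)\,\mathbf 1_{\{R_jW_j<V_j\le w_*\}}.$$
By Lemma 4 this is a submartingale, and its increments are at most $\ln9$. When stopped on first exceeding a positive integer, it is bounded above and so has a finite limit. Thus $P(\Sigma_n\to-\infty)=0$. On $A$, however, the sequence $\ln\|X_n\|^2-\Sigma_n$ is eventually nondecreasing, so $X_n\to0$ would force $\Sigma_n\to-\infty$. Hence $P(X_n\to0)=0$. □

**Lemma 4.** *Under the assumptions of Theorem 3(1), there are $s>0$ and $w_*>0$ such that, for all $q>0$ and $w\in(0,w_*]$,*
$$E[-\ln\min(R_q,9);R_qW<w]\le0,\qquad E[(W/w)^s-1;R_qW<w]\le0.$$

*Proof.* Call these two expectations $J_1$ and $J_2$. If $q>2$, then $R_q>1$ and both inequalities are immediate. Assume $q\le2$, so that $R_q\le9$ and $\mu_q(\beta)\ge9^{-\beta}$.

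For $a\in[\beta,3\beta/2]$ and $r\le9$, we have $r^{-a}\ln^2r\le Cr^{-2\beta}$. By Lemma 2, $\mu_q''\le C$ on this interval, uniformly in $q$. Since $\mu_q'(\beta)<0$, it follows that $\mu_q(\beta+s)\le\mu_q(\beta)+Cs^2$ for $0<s\le\beta/2$. Put
$$\phi_1(r)=-\ln r,\qquad\phi_2(r)=\frac\beta{\beta+s}\,r^{-s}-1,\qquad L_i(q)=E[\phi_i(R_q)R_q^{-\beta}].$$
Then
$$L_1(q)=\mu_q'(\beta)<0,\qquad L_2(q)\le-\frac s{\beta+s}\,9^{-\beta}+Cs^2.$$
Fix $s\le\beta/2$ so small that the last bound is negative. The bound $\mu_q(2\beta)\le1$ gives uniform integrability, so $L_1$ is continuous in $q$. Thus $L_1$ and $L_2$ are negative on $(0,2]$ and at most $-c$ on $[1/2,2]$.

For $t\le x\le t_0$, the assumption gives $G(t)\ge(t/x)^\beta G(x)$. Hence
$$E[W^s;W<x]=\int_0^xst^{s-1}\big(G(x)-G(t)\big)\,dt\le\frac\beta{\beta+s}\,x^sG(x).$$
For $x>t_0$, the left side is at most $x^sG(x)$. Taking $x=w/R_q$ gives the case $i=2$ of the following inequality, and the case $i=1$ is immediate:
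$$J_i\le E[\phi_i(R_q)G(w/R_q)]+E[R_q^{-s};R_q<w/t_0].$$

Each $\phi_i$ is decreasing, vanishes at a point $b_i>0$, and satisfies $\phi_i(r)\le Cr^{-s}$. Write $h(t)=G(t)/t^\beta$ and suppose $w\le b_it_0$. Then
$$\phi_i(r)G(w/r)\le w^\beta h(w/b_i)\,\phi_i(r)r^{-\beta}+Cr^{-s}\mathbf 1_{\{r<w/t_0\}}.$$
For $r\ge w/t_0$, this follows from the monotonicity of $h$ and the sign of $\phi_i$. For $r<w/t_0$, it follows from $G\le1$ and $\phi_i(r)\ge0$. Since $h(w/b_i)\ge h(t_0)>0$ and $L_i(q)<0$, we obtain
$$J_i\le h(t_0)\,w^\beta L_i(q)+C\,E[R_q^{-s};R_q<w/t_0].$$

If $q<1/2$ and $w\le t_0/4$, the last term vanishes, because $R_q>1/4$. If $1/2\le q\le2$, the first term is at most $-cw^\beta$, while the last is at most
$$C(w/t_0)^{2\beta-s}\mu_q(2\beta)=o(w^\beta),$$
uniformly in $q$. A sufficiently small $w_*$ therefore works for every $q$. □
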